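\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{A Poincar\'e--Bendixson Theorem without Irreducibility:\\ $2$-Cooperative Systems and Weakly Monotone Cyclic Systems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a strongly $2$-cooperative system, a compact omega-limit set without equilibria is a periodic orbit. The corresponding theorem for cyclic delay systems also assumes strictly monotone coupling. What happens when the coupling is allowed to vanish? We study time-invariant rings of scalar equations with locally Lipschitz, weakly monotone, sign-symmetric nearest-neighbor coupling. One link may carry a constant delay, provided that it acts in one direction only. For every bounded solution, we prove that either the omega-limit set is one periodic orbit, or every entire solution in it approaches the set of equilibria in both time directions. No irreducibility, differentiability or backward uniqueness is needed. The result applies to all $k$-cooperative systems of dimension $n\ge3$ when $n=3$ and $k\le2$, or $2\le k\le n-2$, and it fails for the remaining $k<n$. Unlike in the strict case, the omega-limit set need not embed in the plane.
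\end{abstract}

\section{Introduction}

Rings of interacting variables appear in models of gene regulation, neural activity and feedback control. When the interactions are monotone, the number of sign variations in the difference of two solutions is an integer-valued Lyapunov function, and this restricts the asymptotic behavior.

Weiss and Margaliot~\cite{WM} placed this fact in a general framework. A system $\dot x=f(x)$ is \emph{$k$-cooperative} if its variational system preserves the set of vectors with at most $k-1$ sign variations. It is \emph{strongly} $k$-cooperative if the nonzero vectors in this set are mapped to its interior, which is an irreducibility requirement. Building on Sanchez~\cite{San}, they proved that in a strongly $2$-cooperative system a compact omega-limit set without equilibria is a periodic orbit~\cite[Thm.~12]{WM}.

Other results also describe limit sets that contain equilibria. Mallet-Paret and Smith~\cite{MPSm} treated one-way rings, and Mallet-Paret and Sell~\cite{MPS2} treated two-way rings closed by a delayed one-way link. Both papers assume a $C^1$ vector field whose coupling derivatives in one direction around the ring never vanish. Tere\v s\v c\'ak~\cite{Ter} embedded limit sets in a low-dimensional space under abstract strict sign-variation hypotheses. More recently, Cheng and Zhou~\cite{CZ} classified the limit sets of two-way negative feedback rings with finitely many equilibria, and Cheng, Zhang and Zhou~\cite{CZZ} obtained planar embeddings of the components of the Birkhoff center, and zero entropy. These works again assume strict coupling or uniform eventual strong monotonicity. Feng, Wang and Wu~\cite{FWW} dispensed with smoothness, but for pseudo-ordered orbits of semiflows that are strongly monotone with respect to a cone of rank two. Irreducibility is known to be unnecessary in Hirsch's theorem on cooperative and competitive systems in $\R^3$ (see~\cite{Smith}).

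Strictness excludes common models. Consider
\begin{equation}\label{eq:sat}
\dot x_1(t)=-x_1(t)-h(x_n(t-r)),\qquad \dot x_i(t)=-x_i(t)+h(x_{i-1}(t)),\quad 2\le i\le n,
\end{equation}
where $h$ is a saturation or a rectifier. The coupling is not differentiable and it vanishes on open sets. For $r>0$, different solutions can merge in finite time.

We show that the full Poincar\'e--Bendixson alternative holds for every bounded solution of a locally Lipschitz, weakly monotone ring, with or without a constant delay in a one-way link (Thm.~\ref{thm:main}). This removes the word ``strongly'' from~\cite[Thm.~12]{WM} and extends that theorem to limit sets with equilibria. It also removes strict monotonicity and differentiability from the alternative in~\cite{MPS2}. Approximation by strict systems does not give this, since omega-limit sets are not stable under perturbations. Moreover, planarity of the limit set, on which the strict theory rests, is now false (Example~\ref{ex:cube}).

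The proof replaces irreducibility by a dichotomy for individual solutions:
\begin{itemize}
\item if one coordinate is eventually monotone, then the solution approaches the set of equilibria;
\item if all coordinates keep oscillating, then the oscillation itself rules out degenerate zeros in the difference with any other solution, once the number of sign variations has settled at a finite value and unless the two solutions merge.
\end{itemize}
We then use a Jordan curve argument. Its plan is due to Fiedler and Mallet-Paret~\cite{FMP} and was used in~\cite{MPSm,MPS2}; here it is applied only to suitable parts of trajectories.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:main} states the main result. Sections~\ref{sec:mono} and~\ref{sec:osc} establish the two halves of the dichotomy. Section~\ref{sec:proof} proves the main result, and Section~\ref{sec:app} gives applications. The Appendix contains the proof of one preliminary lemma.

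We write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. Time translation is denoted by $(S_\tau y)(t):=y(t+\tau)$. A solution is \emph{entire} if it is defined on $\R$.

\section{Preliminaries}\label{sec:pre}

\subsection{Sign variations and $k$-positive systems}

For $y\in\R^m$, let $s^-(y)$ be the number of sign variations in $y$ after its zero entries are deleted. For a function on a subset of $\R$, $s^-$ is the supremum of this number over finite ordered samples. It is lower semicontinuous under uniform convergence.

For $m\ge3$ and $\delta\in\{-1,1\}$, let $\mathcal M^m_\delta$ be the set of $m\times m$ matrices with $a_{ij}\ge0$ for $|i-j|=1$, $a_{ij}=0$ for $1<|i-j|<m-1$, and $\delta a_{1m},\delta a_{m1}\ge0$. We denote the $k$'th additive compound of $A$ by $A^{[k]}$.

\begin{Theorem}[{\cite[Secs.~3 and~4]{WM}; see also \cite{Sch}}]\label{thm:WM}
Consider $\dot y=A(t)y$, with $A$ measurable and locally bounded.
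\begin{enumerate}[(a)]
\item If $A(t)\in\mathcal M^m_\delta$ a.e.\ and $(-1)^{k-1}=\delta$, then $\{y:s^-(y)\le k-1\}$ is forward invariant.
\item If $A(t)$ is tridiagonal and Metzler a.e., then $s^-(y(t))$ is nonincreasing.
\item If $2\le k\le m-2$, or $m=3$ and $k\le2$, then $A^{[k]}$ is Metzler iff $A\in\mathcal M^m_\delta$ with $\delta=(-1)^{k-1}$. Also, $A^{[m-1]}$ is Metzler iff $(-1)^{i+j+1}a_{ij}\ge0$ for all $i\ne j$.
\end{enumerate}
\end{Theorem}

We use linear equations in the form of the two inequalities
\begin{equation}\label{eq:D}
\pm\dot z_i\le L\big((\pm z_{i-1})^++|z_i|+(\pm z_{i+1})^+\big)\quad\text{a.e.}
\end{equation}
They say that $\dot z_i$ is a measurable fraction of the bound with the appropriate sign. Hence they imply $\dot z_i=a_iz_{i-1}+d_iz_i+b_iz_{i+1}$ with bounded measurable coefficients and $a_i,b_i\ge0$.

A locally absolutely continuous $w:I\to\R^m$, with $I$ an interval, is called a \emph{chain} if it satisfies~\eqref{eq:D} for some $L$, with $w_0=w_{m+1}=0$. A bounded boundary input that does not change sign can be \emph{frozen}: adjoining the corresponding constant $\pm1$ as an end entry, and increasing $L$, gives a chain.

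\begin{Lemma}\label{lem:chain}
A chain $w$ vanishes either identically or nowhere, and $s^-(w(t))$ is nonincreasing. Each of the sets $\{w_1\ne0\}$ and $\{w_m\ne0\}$ has at most $m$ components.
\end{Lemma}
\begin{proof}
The first sentence follows from linear uniqueness and Thm.~\ref{thm:WM}(b). Suppose that $w_1(t_0)=0$ and, say, $w_1>0$ just before $t_0$. Since $\dot w_1\ge-L(w_1+w_2^-)$ there, $w_2(t)<0$ for some $t<t_0$ arbitrarily close to $t_0$. For such $t$,
\[
s^-(w(t))=1+s^-(w_2(t),\dots,w_m(t))\ge1+s^-(w(t_0)).
\]
So there are at most $m-1$ such times $t_0$. The case of $w_m$ is symmetric.
\end{proof}

\subsection{Weakly monotone cyclic systems}

Fix $n\ge1$, $r\ge0$ and $\delta\in\{-1,1\}$. Consider
\begin{equation}\label{eq:sys}
\dot x_i(t)=g_i(x_{i-1}(t),x_i(t),x_{i+1}(t)),\qquad 1\le i\le n,
\end{equation}
where coordinates with other indices are defined by
\begin{equation}\label{eq:shift}
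x_{i-n}(t)=\delta x_i(t-r),\qquad i\in\Z.
\end{equation}

\begin{Definition}
The system~\eqref{eq:sys} is \emph{weakly monotone} if every $g_i:\R^3\to\R$ is locally Lipschitz and nondecreasing in its first and third arguments and, when $r>0$, $g_n$ does not depend on its third argument.
\end{Definition}

The last condition ensures that no advanced term occurs. Up to the order of the variables, the case $r>0$ is the standard form in~\cite{MPS2}, without strictness. Rings in which each link has a fixed sign, the same in both directions, take this form after sign changes of the variables. One-way rings with a delay in every link take this form after time shifts of the variables.

The state at time $t$ is the continuous function $x[t]$ on $\Lambda:=\{1,\dots,n-1\}\cup[n,n+r]$ given by
\[
x[t](i):=x_i(t)\quad(1\le i\le n),\qquad x[t](n+\theta):=x_n(t-\theta)\quad(0\le\theta\le r).
\]
It determines the future of the solution. Limit sets are taken in $C(\Lambda)$, which is $\R^n$ when $r=0$.

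Fix a bounded solution $x$ on $[0,\infty)$. Let $\W$ be the set of limits of $S_{t_\nu}x$, with $t_\nu\to\infty$, under locally uniform convergence. It is a compact, translation-invariant set of entire solutions, and $\omega(x)=\{v[0]:v\in\W\}$. Conversely, an entire solution in $\omega(x)$ agrees with a member of $\W$ on every half-line $[-T,\infty)$, so it belongs to $\W$. For $v\in\W$, the set $\alpha(v)$ [$\omega(v)$] consists of equilibria iff $\dot v(t)\to0$ as $t\to-\infty$ [$t\to+\infty$].

We make three reductions, none of which changes $\W$.
\begin{itemize}
\item Truncating the arguments outside the range of $x$, we assume that the $g_i$ are globally Lipschitz.
\item Put $g_{i-n}(u):=\delta g_i(\delta u)$. Then~\eqref{eq:sys} holds for every $i\in\Z$ at all sufficiently large times. After a time shift, it holds for $i\ge-3n$ at all times that we consider.
\item The variables $x_1,\dots,x_{3n}$ solve a weakly monotone system with data $(3n,3r,\delta)$. We pass to this system and rename its data $(n,r,\delta)$. Then $n\ge3$. Furthermore, the middle third of the coordinates is a shifted copy of the original solution. Thus, if $v\in\W$ and $\dot v\not\to0$ in one time direction, then $\dot v_i\not\to0$ in that direction for some $i$ with $2\le i\le n-1$.
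\end{itemize}
In the proofs, a \emph{solution} is a translate of $x$ or a member of $\W$, and a \emph{difference} is $z=p-q$ with $p,q$ solutions. Differences satisfy~\eqref{eq:D}, and the term with $z_{i+1}$ is absent when $r>0$ and $n$ divides $i$.

\subsection{Number of sign variations in a state}

For $\varphi\ne0$, let $N(\varphi)$ be the least integer $N\ge s^-(\varphi)$ with $(-1)^N=\delta$, or $\infty$ if $s^-(\varphi)=\infty$. Put $N(0):=-1$. This is the discrete Lyapunov function of~\cite{MPS1}, and it is lower semicontinuous. Write $N(z,t):=N(z[t])$.

We extend $z[t]$ to $\Lambda+(n+r)\Z$ by $z[t](\lambda+n+r)=\delta z[t](\lambda)$, and intervals of positions refer to this set. Note that $z[t](0)=z_0(t)$. If $z[t](\lambda)\ne0$, then $N(z,t)$ is the number of sign variations of $z[t]$ on $[\lambda,\lambda+n+r]$.

\begin{Lemma}\label{lem:N}
Let $z$ be a difference. Then $N(z,\cdot)$ is nonincreasing. If $N(z,t)=\infty$ for all $t\ge0$, then $z[t]\to0$ as $t\to\infty$.
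\end{Lemma}

Facts of this type appear in~\cite{Cao,MPS1}. A proof under the present hypotheses is in the Appendix.

\section{The Poincar\'e--Bendixson property}\label{sec:main}

\begin{Theorem}\label{thm:main}
Suppose that~\eqref{eq:sys} is weakly monotone, and let $x$ be a bounded solution on $[0,\infty)$. Then exactly one of the following holds:
\begin{enumerate}[(a)]
\item $\omega(x)$ is a single nonconstant periodic orbit;
\item for every entire solution $v$ in $\omega(x)$, the sets $\alpha(v)$ and $\omega(v)$ consist of equilibria.
\end{enumerate}
In particular, if $\omega(x)$ contains no equilibrium then it is a periodic orbit.
\end{Theorem}

Nothing is assumed about the equilibria or about the number of sign variations along $x$. The theorem applies to~\eqref{eq:sat} for every locally Lipschitz nondecreasing $h$ and every $r\ge0$. The next example shows that case~(b) is richer than in the strict theory.

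\begin{Example}\label{ex:cube}
Let $n=2d+1$, and pick rationally independent $c_1,\dots,c_d\in(0,1]$. Put $h_l(s):=-c_ls^2\cos(c_l\ln|s|)$, with $h_l(0):=0$. Then $h_l$ is $C^1$ and its derivative is bounded in modulus by $3|s|$. Consider
\[
\dot x_{2l-1}=-x_{2l-1}^3\quad(1\le l\le d+1),\qquad
\dot x_{2l}=6(x_{2l-1}+x_{2l+1})+h_l(x_{2l-1})\quad(1\le l\le d)
\]
on the invariant convex set where the odd coordinates lie in $(-2,2)$. The Jacobian is tridiagonal and Metzler, so the system is $k$-cooperative for every $k$. With $u(t):=(1+2t)^{-1/2}$, one solution is
\[
x_{2l-1}=(-1)^lu,\qquad x_{2l}=\sin(c_l\ln u).
\]
By Kronecker's theorem, its omega-limit set is a $d$-dimensional cube of equilibria. For $d\ge3$ this set does not embed in the plane.
\end{Example}

The proof of Thm.~\ref{thm:main} occupies the next three sections.

\section{Solutions with a monotone coordinate}\label{sec:mono}

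The next result compares a solution with stationary sequences. The use of such sequences for strictly coupled tridiagonal systems goes back to Fiedler and Gedeon~\cite{FG}. Example~\ref{ex:cube} shows that the conclusion cannot be improved to convergence, as in Smillie's theorem~\cite{Smi}.

\begin{Proposition}\label{prop:mono}
Let $y$ be a solution. If some $y_j$ is monotone on a half-line, then $\dot y(t)\to0$ as $t$ tends to infinity along that half-line.
\end{Proposition}
\begin{proof}
By~\eqref{eq:shift}, $y_{j+n}$ is also monotone on a half-line in the same direction. Both $y_j$ and $y_{j+n}$ are bounded and have uniformly continuous derivatives, so these derivatives tend to zero. It remains to treat $j<i<j+n$.

Suppose that $\dot y_i\not\to0$. Then along a sequence $t_\nu$ escaping in the half-line, $(y_{i-1},y_i,y_{i+1})(t_\nu)\to(a,c,b)$ with, say, $g_i(a,c,b)>0$. Let $R$ bound the coordinates of $y$, put $\rho(s):=(s-R)^+-(s+R)^-$, and define
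\[
\hat g_l(u_1,u_2,u_3):=g_l(u_1,u_2,u_3)+\rho(u_1)+\rho(u_3).
\]
These functions are Lipschitz and agree with the $g_l$ along $y$. In each of $u_1$ and $u_3$ they are nondecreasing and onto $\R$. Pick $h>0$ with $\hat g_i(a-h,c,b-h)=0$, and set $(e_{i-1},e_i,e_{i+1}):=(a-h,c,b-h)$. Solving successively to the left and to the right gives $e_j,\dots,e_{j+n}$ such that
\[
\hat g_l(e_{l-1},e_l,e_{l+1})=0,\qquad j<l<j+n.
\]

The functions $z_l:=y_l-e_l$ satisfy~\eqref{eq:D} for $j<l<j+n$. On a smaller half-line, $z_j$ and $z_{j+n}$ do not change sign. Freezing them gives a chain $w=(w_j,\dots,w_{j+n})$.

By uniform continuity there is $\eta>0$ such that, for all large $\nu$, on $[t_\nu-\eta,t_\nu+\eta]$ we have $w_{i-1},w_{i+1}>0$, while $w_i$ passes from negative to positive. On this interval
\[
s^-(w)=s^-(w_j,\dots,w_{i-1})+s^-(w_{i-1},w_i,w_{i+1})+s^-(w_{i+1},\dots,w_{j+n}).
\]
The first and last terms are nonincreasing, as we may freeze $w_{i-1}$ and $w_{i+1}$. The middle term falls from $2$ to $0$. Thus $s^-(w)$ drops infinitely often, contradicting Lemma~\ref{lem:chain}.
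\end{proof}

\begin{Definition}
A compact interval is \emph{full} for a solution $p$ if its length is at least $r$ and each $\dot p_i$, $|i|\le n$, has at least $2n$ sign variations on it. Let $\kappa_p(I)$ be the supremum of the number of pairwise disjoint full intervals contained in $I$.
\end{Definition}

By Prop.~\ref{prop:mono}, if $\dot p\not\to0$ along a half-line $I$, then $\kappa_p(I)=\infty$.

\section{Sign variations along oscillating solutions}\label{sec:osc}

In a strictly coupled ring, a degenerate zero of a difference forces $N$ to drop. Here it need not. We show instead that such a zero must have been present for as long as $N$ has been constant, and that this is incompatible with oscillation.

The \emph{sites} are all the integers if $r=0$, and $1,\dots,n$ if $r>0$. Suppose that $0\le N(z,t)<\infty$ and that $z_j(t)=0$ at a site $j$. There are positions $\lambda<j<\mu$, called \emph{flanks}, such that $z[t]$ is nonzero at $\lambda$ and $\mu$ and has no sign variation on $[\lambda,j]$ or on $[j,\mu]$. The zero is \emph{even} if the signs at the two flanks agree. This does not depend on the choice of the flanks.

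\begin{Definition}
Suppose that $0\le N(z,t)<\infty$. A site $j$ has a \emph{defect} at time $t$ if $z_j(t)=0$, and either this zero is even or $z(t)$ also vanishes at an adjacent site. The time $t$ is \emph{clean} for $z$ if no site has a defect. It is \emph{regular} if all times in $[t-r,t]$ are clean and, when $r>0$, also $z_0(t)\ne0$.
\end{Definition}

\begin{Lemma}\label{lem:reg}
If $t$ is regular for $z$, then $N(\tilde z,t)=N(z,t)$ for every difference $\tilde z$ whose coordinates $1,\dots,n$ are sufficiently close to those of $z$, uniformly on $[t-r,t]$.
\end{Lemma}
\begin{proof}
A zero of $z[t]$ at a site lies between two nonzero entries of opposite signs, except possibly at the site $n$ when $r>0$. Such a zero contributes one sign variation for both $z$ and $\tilde z$. This settles the case $r=0$.

Let $r>0$, and let $Z$ be the zero set of $z_n$ in $[t-r,t]$. It is compact, $t-r\notin Z$, and $z_{n-1}\ne0$ on $Z$. Cover $Z$ by finitely many disjoint compact intervals $J\subset(t-r,t]$ such that each $J$ meets $Z$, no endpoint other than $t$ lies in $Z$, and $z_{n-1}$ has a strict sign $\varepsilon$ on $J$.

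On $J$ we have $\varepsilon\dot{\tilde z}_n\ge-L|\tilde z_n|$, so the sign of $\varepsilon\tilde z_n$ is nondecreasing in time. The same holds for $z$. Hence $\varepsilon z_n<0$ at the left endpoint of $J$. At the right endpoint $\varepsilon z_n>0$, unless that endpoint is $t\in Z$; in that case the preceding entry $z_{n-1}(t)$ of the state has sign $\varepsilon$. Thus $J$ contributes exactly one sign variation for both $z$ and $\tilde z$. All the remaining entries of $z[t]$ are bounded away from zero.
\end{proof}

\begin{Lemma}\label{lem:persist}
Suppose that $N(z,\cdot)$ is constant, finite and nonnegative on $I=[t_1,t_0]$. If $t_0$ is not clean, then some site has a defect at every time in $I$.
\end{Lemma}
\begin{proof}
We begin with two observations.

(i) Let $\lambda,\mu$ be flanks at a time $t^*\in I$. For $t\in I$ near $t^*$, $z[t]$ keeps its signs at $\lambda,\mu$ and has at most one sign variation on $[\lambda,\mu]$. Indeed, for a large integer $m$, the numbers of variations on $[\lambda,\mu]$ and on $[\mu,\lambda+m(n+r)]$ add up to the constant $mN(z,t)$. Both are lower semicontinuous, so both are constant near $t^*$.

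(ii) If $z[t^*]\ge0$ on an interval of positions $[\lambda,\mu]$, and the entries at $\lambda$ and $\mu$ stay nonnegative on $[t^*,t^{**}]$, then so do all the entries between them. To see this, let $m(t)$ be the largest negative part attained during $[t^*,t]$ at the sites, and their translates, lying strictly inside $[\lambda,\mu]$. Any other interior entry is a delayed value, transported unchanged from $z[t^*]$, from $\lambda$, or from such a site. Its negative part is thus at most $m(t)$. Now~\eqref{eq:D} gives $m(t)\le3L\int_{t^*}^tm$, so $m=0$.

\emph{Case 1: a site $j$ has an even zero.} We show that an even zero at any time $t'\in I$ is present throughout $[t_1,t']$. Suppose that the zero is even at $t^*>t_1$, say with positive flanks. By~(i), $z[t]\ge0$ on $[\lambda,\mu]$ just before $t^*$, so $\dot z_j\ge-Lz_j$ there. Since $z_j(t^*)=0$, we get $z_j=0$ just before $t^*$, and these zeros are even.

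Next suppose that the zero is even on $(t^*,t']$. Then $z_j(t^*)=0$. If the flanks at $t^*$ had opposite signs, then~(ii), applied to $\pm z$ on $[\lambda,j]$ and on $[j,\mu]$, would show that the zero is not even just after $t^*$. So it is even at $t^*$. These two facts prove the assertion.

\emph{Case 2: $z_j(t_0)=z_{j+1}(t_0)=0$ at adjacent sites.} Let $[t^*,t_0]$ be the maximal interval in $I$ ending at $t_0$ on which both vanish. We are done if $t^*=t_1$. By Case~1, we are also done if the zeros at $t^*$ are even. So assume that $t^*>t_1$ and, say, $z[t^*](\lambda)>0>z[t^*](\mu)$.

By~(i), just before $t^*$ the following holds on $[\lambda,\mu]$: entries to the left of a positive entry are nonnegative, and entries to the right of a negative entry are nonpositive. Put $u:=z_j^++z_{j+1}^-$. By~\eqref{eq:D}, $\dot z_j\ge-Lu$ when $z_j>0$, and $-\dot z_{j+1}\ge-Lu$ when $z_{j+1}<0$. Hence $\dot u\ge-2Lu$ a.e. Since $u(t^*)=0$, we obtain $z_j\le0\le z_{j+1}$ just before $t^*$.

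By maximality, there are times $t<t^*$ arbitrarily close to $t^*$ with $z_j(t)<0$ or $z_{j+1}(t)>0$. In the first case $j+1$ has an even zero at $t$, and in the second case $j$ does. By Case~1, one of the two sites has an even zero throughout $[t_1,t^*)$. That site has a defect throughout $I$.
\end{proof}

\begin{Lemma}\label{lem:turn}
There is $M_0=M_0(n)$ with the following property. Let $z=p-q$ satisfy $0\le N(z,t)<\infty$ on a compact interval $I$ with $\kappa_p(I)\ge M_0$. Then no site has a defect throughout $I$. If $r>0$, then $z_n$ does not vanish throughout $I$.
\end{Lemma}
\begin{proof}
Suppose that one of the assertions fails at a site $j\in\{1,\dots,n\}$, so $z_j=0$ on $I=[\alpha,\beta]$. We take $M_0\ge3$, so $\beta-\alpha\ge3r$. By~\eqref{eq:shift}, $z_{j-n}=z_{j+n}=0$ on $I':=[\alpha+r,\beta-r]$. Therefore
\[
(z_{j-n+1},\dots,z_{j-1})\quad\text{and}\quad(z_{j+1},\dots,z_{j+n-1})
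\]
are chains on $I'$. If the first were zero then~\eqref{eq:shift} would give $z[\alpha+r]=0$, and if the second were zero it would give $z[\alpha+2r]=0$. So neither chain vanishes at any time in $I'$.

By Lemma~\ref{lem:chain}, $I'$ splits into at most $2n+1$ intervals, possibly degenerate, on each of which $z_{j-1}$ vanishes identically or nowhere. On those of the first kind, repeat the argument with the shorter chain ending in $z_{j-2}$, and so on. Do the same to the right of $j$. This splits $I'$ into at most $C(n)$ intervals, on each of which
\[
z_a=\dots=z_b=0,\qquad z_{a-1}z_{b+1}\ne0,
\]
for some fixed $a,b$ with $j-n<a\le j\le b<j+n$. Take $M_0:=C(n)+3$. Then one of these intervals, say $J$, contains a full interval for $p$. If $r>0$ and $j=n$, redefine $b:=n$; then $g_b$ ignores its third argument. Otherwise $j$ has a defect on $J$, so either $a<b$, or $a=b$ and $z_{a-1}z_{a+1}>0$.

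Fix $t\in J$. Let $\xi$ be the midpoint of $p_{a-1}(t)$ and $q_{a-1}(t)$, and $\zeta$ the midpoint of $p_{b+1}(t)$ and $q_{b+1}(t)$. At nearby times $\xi$ still lies between $p_{a-1}$ and $q_{a-1}$, and likewise for $\zeta$ when $g_b$ depends on it. On $J$ we have $p_i=q_i$ and $\dot p_i=\dot q_i$ for $a\le i\le b$. If $a<b$, this gives
\[
g_a(p_{a-1},p_a,p_{a+1})=g_a(q_{a-1},p_a,p_{a+1}),
\]
and by monotonicity both sides equal $g_a(\xi,p_a,p_{a+1})$. The same argument applies to $g_b$. If $a=b$, then either the third argument is irrelevant, or $(\xi,\zeta)$ lies between two ordered pairs at which $g_a(\cdot,p_a,\cdot)$ takes the same value. In every case, near $t$ the coordinates $p_a,\dots,p_b$ satisfy their equations with $p_{a-1},p_{b+1}$ replaced by the constants $\xi,\zeta$.

Taking difference quotients in time shows that the Lipschitz function $(\dot p_a,\dots,\dot p_b)$ is a chain on $J$. It has fewer than $2n$ entries. By Lemma~\ref{lem:chain}, $\dot p_a$ has fewer than $2n$ sign variations on $J$. This contradicts fullness.
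\end{proof}

The next result takes the place of strong cooperativity. Note that its oscillation hypothesis involves $p$ only.

\begin{Proposition}\label{prop:clean}
Let $M:=2M_0+1$ and $z=p-q$.
\begin{enumerate}[(a)]
\item If $N(z,\cdot)$ is constant, finite and nonnegative on $I=[t_1,t_0]$ and $\kappa_p(I)\ge M$, then $t_0$ is clean and $I$ contains a regular time.
\item If $0\le N(z,\cdot)\le\ell<\infty$ on an interval $I$ and $\kappa_p(I)\ge M_\ell':=(\ell+1)(M+1)$, then $I$ contains a regular time.
\end{enumerate}
\end{Proposition}
\begin{proof}
(a) By Lemmas~\ref{lem:persist} and~\ref{lem:turn}, every time in $I$ after the first $M_0$ full intervals is clean. This suffices for $r=0$. For $r>0$, the convex hull of the next $M_0$ full intervals contains $s$ with $z_n(s)\ne0$. One more full interval follows, so $s+r\le t_0$, and $s+r$ is regular.

(b) The monotone function $N(z,\cdot)$ is nonconstant on at most $\ell$ of the full intervals, and it takes at most $\ell+1$ values. Hence it is constant on an interval containing $M$ of them, and~(a) applies.
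\end{proof}

\section{Proof of the main result}\label{sec:proof}

\subsection{Two auxiliary results}

A \emph{gate} consists of an index $2\le i\le n-1$, a number $c$, and a closed square $Q$ on which $g_i(\cdot,c,\cdot)$ has a strict sign. A solution $y$ \emph{passes} at time $t$ if $y_i(t)=c$ and $(y_{i-1}(t),y_{i+1}(t))\in Q$. Put $\pi y:=(y_i,y_{i+1})$. At all passages, $\pi y$ crosses the line $\{c\}\times\R$ transversally and in the same direction. The passage times form a closed discrete set.

We call $y(t)$ and $\tilde y(s)$ \emph{separated} if $d:=y(t)-\tilde y(s)$ satisfies $d_i\ne0$ or $d_{i-1}d_{i+1}<0$. This holds whenever $t$ is clean for $y-S_{s-t}\tilde y$, and it implies $\pi y(t)\ne\pi\tilde y(s)$.

\begin{Lemma}\label{lem:gate}
Suppose that $y^1$ passes at $s_1$, $y^2$ passes at $s_2$, and $y(t)$ is separated from both $y^1(s_1)$ and $y^2(s_2)$. If $\pi y(t)$ lies on the segment joining $\pi y^1(s_1)$ to $\pi y^2(s_2)$, then it is not an endpoint, and $y$ passes at $t$.
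\end{Lemma}
\begin{proof}
We have $y_i(t)=c$, and $y_{i+1}(t)$ lies strictly between $y^1_{i+1}(s_1)$ and $y^2_{i+1}(s_2)$. By separation, $y_{i-1}(t)$ lies between $y^1_{i-1}(s_1)$ and $y^2_{i-1}(s_2)$.
\end{proof}

\begin{Lemma}\label{lem:shadow}
Let $v\in\W$, and let $\A\subset\W$ be compact and translation invariant. Suppose that for every $q\in\A$ the difference $v-q$ has a regular time at which $N=\ell$. Then $\lim_{t\to\infty}N(x-q,t)=\ell$ for all $q\in\A$. Furthermore, there are $T$ and a neighborhood $\mathcal U$ of $\A$ in $\W$ such that $N(x-p,t)\le\ell$ for all $p\in\mathcal U$ and $t\ge T$.
\end{Lemma}
\begin{proof}
Fix $q\in\A$. Pick $t_\nu\to\infty$ with $S_{t_\nu}x\to v$ and $S_{t_\nu}q\to\bar q\in\A$. Let $s$ be a regular time of $v-\bar q$ at which $N=\ell$. By Lemma~\ref{lem:reg}, for each large $\nu$ we have $N(x-p,s+t_\nu)=\ell$ for all $p$ in a neighborhood of $q$. Monotonicity of $N$ and compactness of $\A$ complete the proof.
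\end{proof}

\subsection{Nonperiodic solutions in the limit set}

\begin{Proposition}\label{prop:nonper}
Suppose that $v\in\W$ is neither constant nor periodic. Then $\dot v(t)\to0$ as $t\to-\infty$. Also, either $\dot v(t)\to0$ as $t\to+\infty$ or $v$ is eventually periodic.
\end{Proposition}
\begin{proof}
Let $s_*$ be the infimum of the times $s$ such that $v[s+\tau]=v[s]$ for some $\tau>0$, with $s_*=\infty$ if there are none. Then $s_*>-\infty$. Otherwise $v$ is periodic on every half-line $[s,\infty)$. For a period $\tau$ of one of its tails, $S_\tau v-v$ is then periodic on every such half-line and eventually zero, so $S_\tau v=v$. Note that $v[s]\ne v[s+\tau]$ whenever $s<s_*$ and $\tau\ne0$.

If the proposition fails, then one of the following holds:
\begin{enumerate}
\item[(B)] $\dot v\not\to0$ at $-\infty$;
\item[(F)] $\dot v\to0$ at $-\infty$, $\dot v\not\to0$ at $+\infty$, and $s_*=\infty$.
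\end{enumerate}
In both cases $\kappa_v((-\infty,s_*))=\infty$. Since $v$ is not constant, $\dot x\not\to0$, so also $\kappa_x([T,\infty))=\infty$ for all $T\ge0$.

\emph{Step 1: a common number of sign variations.} For $\tau>0$, put
\[
\ell(\tau):=\lim_{t\to\infty}N(S_\tau x-x,t).
\]
Since $S_\tau v\ne v$, the difference $S_\tau x-x$ does not tend to zero. By Lemma~\ref{lem:N}, $0\le\ell(\tau)<\infty$. Lower semicontinuity gives $N(S_\tau v-v,\cdot)\le\ell(\tau)$ on $\R$, and this function is nonnegative on $(-\infty,s_*)$. By Prop.~\ref{prop:clean}(b), $S_\tau v-v$ has a regular time $t$. Applying Lemma~\ref{lem:reg} to translates of $x$ converging to $v$ gives $\ell(\tau')=N(S_\tau v-v,t)$ for all $\tau'$ near $\tau$. Thus $\ell(\tau)$ is a constant $\ell$, and
\begin{equation}\label{eq:lower}
N(S_\tau x-x,t)\ge\ell\qquad\text{for all }\tau>0,\ t\ge0.
\end{equation}
If $q$ is a limit of translates of $v$ and $q\ne v$, then $v-q$ is a limit of differences $S_{t_\nu}(x-S_\tau x)$, with $\tau\ne0$ and $t_\nu$ as large as we wish for each $\tau$. Hence
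\begin{equation}\label{eq:upper}
N(v-q,\cdot)\le\ell\text{ on }\R,\text{ with equality at every regular time.}
\end{equation}

Consider the interval
\[
H:=\{s<s_*:\ \kappa_v((-\infty,s))\ge2M'_\ell,\ \kappa_v((s,s_*))\ge M'_\ell\}.
\]
It is unbounded below in case~(B). It is unbounded above whenever $s_*=\infty$ and $\dot v\not\to0$ at $+\infty$, and so in case~(F).

Fix $s\in H$ and $\tau\ne0$. By Prop.~\ref{prop:clean}(b), $v-S_\tau v$ has regular times $t'<s<t''$ with $\kappa_v([t',s])\ge M$. By~\eqref{eq:upper}, $N=\ell$ on $[t',t'']$. Prop.~\ref{prop:clean}(a) now shows that $s$ is clean for $v-S_\tau v$.

\emph{Step 2: a Jordan curve.} Pick $2\le i\le n-1$ such that $\dot v_i\not\to0$, at $-\infty$ in case~(B) and at $+\infty$ in case~(F). Center a gate at a corresponding limit point of $(v_{i-1},v_i,v_{i+1})$ at which $g_i\ne0$. Then $v$ passes infinitely often in $H$. By Step~1, $v(s)$ and $v(s')$ are separated for all distinct $s,s'\in H$. In particular, $\pi v$ is injective on $H$.

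Let $s_1<s_2$ be consecutive passage times in the interior of $H$, and let $\Sigma$ be the segment joining $\pi v(s_1)$ to $\pi v(s_2)$. By Lemma~\ref{lem:gate},
\[
\Gamma:=\pi v([s_1,s_2])\cup\Sigma
\]
is a Jordan curve. The two sides of the relative interior of $\Sigma$ lie in different components $D_-,D_+$ of $\R^2\setminus\Gamma$. Label them so that passages lead from $D_-$ to $D_+$. A small half-disc at $\pi v(s_2)$ on the outgoing side of the line misses $\Gamma$ and borders $\Sigma$, so it lies in $D_+$. Likewise, a small half-disc at $\pi v(s_1)$ on the incoming side lies in $D_-$. For $s\in H\setminus[s_1,s_2]$, the curve $\pi v$ can meet $\Gamma$ only by passing through the interior of $\Sigma$. Therefore, for $s\in H$,
\begin{equation}\label{eq:sides}
\pi v(s)\in D_-\ \text{ if }s<s_1,\qquad\pi v(s)\in D_+\ \text{ if }s>s_2.
\end{equation}

We draw two conclusions. First, $v$ is not a limit of $S_{\theta_\nu}v$ with $\theta_\nu\to+\infty$. If it were, then $s_*=\infty$ and $\dot v\not\to0$ at $+\infty$, so $H$ would be unbounded above. Then~\eqref{eq:sides} would place all of $\pi v(\R)$ in $\overline{D_+}$, although it meets $D_-$. In particular, $x$ does not eventually coincide with a translate of $v$.

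Second, let $\A$ be the set of limits of $S_{\theta_\nu}v$ with $\theta_\nu\to-\infty$. We claim that $v-q$ has a regular time for every $q\in\A$. In case~(F), $q$ is constant, so $v[t]\ne q[t]$ for all $t$. In case~(B), \eqref{eq:sides} gives $\pi q(\R)\subset\overline{D_-}$. Pick $s'\in H$ with $s'>s_2$. Then $\pi v(s')\ne\pi q(s')$, so $v[t]\ne q[t]$ for all $t\le s'$. In either case $0\le N(v-q,\cdot)\le\ell$ on an interval with $\kappa_v=\infty$, and Prop.~\ref{prop:clean}(b) proves the claim. By~\eqref{eq:upper}, $N=\ell$ at this regular time.

\emph{Step 3: the solution $x$ is trapped.} Apply Lemma~\ref{lem:shadow}. Since $S_{-\theta}v$ approaches $\A$ as $\theta\to\infty$, there are $T,\theta_0$ such that
\[
0\le N(x-S_{-\theta}v,t)\le\ell\qquad\text{for all }t\ge T,\ \theta\ge\theta_0.
\]
The lower bound is the first conclusion in Step~2. For each such $\theta$, Prop.~\ref{prop:clean}(b) gives arbitrarily large regular times of $x-S_{-\theta}v$. Now $S_{-\theta}v$ is a limit of $S_{\tau_\nu}x$ with $\tau_\nu\to\infty$. So Lemma~\ref{lem:reg} and~\eqref{eq:lower} give $N\ge\ell$ at these times. Hence $N(x-S_{-\theta}v,\cdot)=\ell$ on $[T,\infty)$.

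Pick $T'$ with $\kappa_x([T,T'])\ge M$. By Prop.~\ref{prop:clean}(a), every $t\ge T'$ is clean for $x-S_{-\theta}v$, for all $\theta\ge\theta_0$. Taking $\theta=t-s$, we find that for all large $t$, $x(t)$ is separated from $v(s)$ for every $s\in[s_1,s_2]$. By Lemma~\ref{lem:gate}, $\pi x$ can then meet $\Gamma$ only by passing through the interior of $\Sigma$, so it cannot leave $D_+$. But $v\in\W$ and~\eqref{eq:sides} imply that $\pi x$ visits both $D_+$ and $D_-$ at arbitrarily large times. This is a contradiction.
\end{proof}

\subsection{Periodic solutions in the limit set}

\begin{Proposition}\label{prop:per}
If $\W$ contains a nonconstant periodic solution $p$, then $\omega(x)$ is the orbit $\gamma$ of $p$.
\end{Proposition}
\begin{proof}
Suppose that $\omega(x)\ne\gamma$. Let $\varepsilon>0$ be so small that the closed $\varepsilon$-neighborhood of $\gamma$ contains no equilibrium and does not contain $\omega(x)$. Pick $t_\nu\to\infty$ with $S_{t_\nu}x\to p$, and let $t'_\nu>t_\nu$ be the first time at which the distance from the state of $x$ to $\gamma$ is $\varepsilon$. Then $t_\nu'-t_\nu\to\infty$. A limit $p^\varepsilon\in\W$ of $S_{t'_\nu}x$ is at distance $\varepsilon$ from $\gamma$ at time $0$, and at distance at most $\varepsilon$ at all earlier times. Thus $\dot p^\varepsilon\not\to0$ at $-\infty$, and $p^\varepsilon$ is periodic by Prop.~\ref{prop:nonper}. Its maximal distance from $\gamma$ is $\varepsilon$, so different $\varepsilon$ give different orbits.

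Center a gate at a point of $p$. As $\varepsilon\to0$, every limit of $p^\varepsilon$ is a translate of $p$. Hence $p^\varepsilon$ passes through this gate for all small $\varepsilon$. Select three such solutions $q^1,q^2,q^3$.

Let $z=q^a-S_\theta q^b$ with $a\ne b$. Its state is never zero. Both terms are periodic, so $S_{\tau_\nu}z\to z$ for some $\tau_\nu\to\infty$. By monotonicity and lower semicontinuity, $N(z,\cdot)$ is constant, and by Lemma~\ref{lem:N} it is finite. By Prop.~\ref{prop:clean}(a), all times are clean and some are regular. By Lemma~\ref{lem:reg}, the value of $N$ is locally constant in $\theta$, and thus independent of $\theta$.

In particular, points of different $q^a$ are separated. Choose one passage of each. Their projections are three distinct points on a line, and we label the solutions so that $q^2$ gives the middle one. Let $\Sigma$ be the segment joining the outer two. By Lemma~\ref{lem:gate}, the closed curve $\pi q^2$ misses the endpoints of $\Sigma$ and meets $\Sigma$ only at passages. These crossings are transversal and have the same direction, and there is at least one. So the winding numbers of $\pi q^2$ about the two endpoints differ, and the endpoints lie in different components of $\R^2\setminus\pi q^2(\R)$.

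Apply Lemma~\ref{lem:shadow} with $v=q^1$ and with $\A$ the set of translates of $q^2$. It gives $T,\ell$ such that $N(x-q,t)=\ell$ for all $q\in\A$ and $t\ge T$. Since $\dot x\not\to0$, Prop.~\ref{prop:clean}(a) gives $T'$ such that every $t\ge T'$ is clean for $x-q$, for all $q\in\A$. Hence $\pi x(t)\notin\pi q^2(\R)$ for $t\ge T'$. But $\pi x$ accumulates at both endpoints of $\Sigma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
If $\W$ contains a nonconstant periodic solution, then Prop.~\ref{prop:per} shows that $\W$ consists of its translates, so~(a) holds. Otherwise, pick a nonconstant $v\in\W$. If $v$ is eventually periodic, then the periodic extension of its tail belongs to $\W$, so the tail is constant. Prop.~\ref{prop:nonper} thus gives $\dot v\to0$ at both $-\infty$ and $+\infty$, so~(b) holds. The two cases are clearly exclusive.
\end{proof}

\section{Applications}\label{sec:app}

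\subsection{$k$-cooperative systems}

Let $f$ be a $C^1$ vector field on a convex invariant set $\Omega\subseteq\R^n$, with Jacobian $J$. The system $\dot x=f(x)$ is $k$-cooperative iff $J(x)^{[k]}$ is Metzler on $\Omega$; this follows from~\cite[Thm.~4]{WM}. The next result determines the values of $k$ for which this condition alone implies the Poincar\'e--Bendixson property.

\begin{Corollary}\label{cor:k}
Let $n\ge3$ and $1\le k\le n-1$. If $n=3$ or $2\le k\le n-2$, then the alternative in Thm.~\ref{thm:main} holds for every solution of a $k$-cooperative system that remains in a compact subset of $\Omega$. For every other pair $(n,k)$, there is a $k$-cooperative system on $\R^n$ with an omega-limit set that is a two-dimensional torus without equilibria.
\end{Corollary}
\begin{proof}
In the first case, Thm.~\ref{thm:WM}(c) gives $J\in\mathcal M^n_\delta$ with $\delta=(-1)^{k-1}$. Let $B\subseteq\Omega$ be compact and convex and contain the solution. For $p\in B$, write $P_ip:=(p_{i-1},p_i,p_{i+1})$, with $p_0:=\delta p_n$ and $p_{n+1}:=\delta p_1$. Let $\psi(u):=u_1^++|u_2|+u_3^+$. Integrating $J$ along segments gives $L$ such that
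\[
f_i(p)-f_i(q)\le L\psi(P_ip-P_iq),\qquad p,q\in B.
\]
Following McShane~\cite{McS}, put
\[
g_i(u):=\min_{q\in B}\big(f_i(q)+L\psi(u-P_iq)\big).
\]
Then $g_i$ is Lipschitz and nondecreasing in $u_1$ and $u_3$, and $g_i(P_ip)=f_i(p)$ on $B$. Thm.~\ref{thm:main} applies with $r=0$.

The remaining pairs have $n\ge4$ and $k\in\{1,n-1\}$. Here we use Smale's construction~\cite{Sma}. The hyperplane $\Pi:=\{\sum_ix_i=0\}$ has dimension at least three. So it carries a smooth, compactly supported vector field $h$ with an irrational flow on an invariant two-dimensional torus. Let $P$ be the orthogonal projection onto $\Pi$, and let $\mathbf 1$ be the vector of ones. For large $c$, the field $f(x):=h(Px)+c(\sum_ix_i)\mathbf 1$ has a positive Jacobian and equals $h$ on $\Pi$. This settles $k=1$. For $k=n-1$, use $-Df(Dx)$ with $D:=\operatorname{diag}(1,-1,1,\dots)$, and apply Thm.~\ref{thm:WM}(c).
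\end{proof}

\subsection{Recurrence and entropy}

\begin{Corollary}
In a weakly monotone system~\eqref{eq:sys}, every recurrent state with a bounded forward solution is periodic or an equilibrium. The topological entropy on every compact forward-invariant set is zero.
\end{Corollary}
\begin{proof}
Suppose that $x[0]\in\omega(x)$. In case~(a) of Thm.~\ref{thm:main}, $x[0]$ is periodic. In case~(b), pick $v\in\W$ with $v[0]=x[0]$. Then $x[0]\in\omega(x)=\omega(v)$ is an equilibrium.

By Poincar\'e recurrence, each ergodic measure of the time-one map on a compact forward-invariant set is therefore carried by an equilibrium or by one periodic orbit. There the map is conjugate to a rotation. The variational principle completes the proof.
\end{proof}

\section{Conclusion}

For time-invariant, locally Lipschitz rings, with at most one delayed link that acts in one direction, the Poincar\'e--Bendixson alternative follows from the weak sign pattern of the coupling. A bounded solution either approaches the equilibria, or oscillates enough to supply the strictness that was previously assumed. What is lost without strict coupling is the planarity of limit sets that contain equilibria.

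Two questions remain open here. The first is whether a limit set in case~(b) can contain a continuum of distinct connecting orbits. The second is whether the Lipschitz condition can be replaced by continuity and forward uniqueness. Lemmas~\ref{lem:chain} and~\ref{lem:persist} use the Lipschitz condition in an essential way.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
For $r=0$, monotonicity is Thm.~\ref{thm:WM}(a), and $N$ is always finite. Let $r>0$. A zero state stays zero, so for monotonicity it suffices to consider $0\le N(z,t_0)<\infty$ and $t_0<t_1\le t_0+r$.

Split $[t_0-r,t_0]$ into finitely many intervals on which $z_n$ does not change sign, with $t_1-r$ among the division points. Label each interval by the sign of $z_n$ on it, using $0$ if $z_n$ vanishes identically there. Form the vector
\[
y(t):=(z_1(t),\dots,z_n(t),\ \text{the labels from newest to oldest}).
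\]
Then $N(y(t_0))\le N(z,t_0)$. While $t-r$ lies in the oldest remaining interval, $z_0(t)$ is a bounded nonnegative multiple of $\delta$ times the last label. Also, $\dot z_n$ does not depend on the entry following $z_n$. Thus $y$ solves a linear system as in Thm.~\ref{thm:WM}(a), and $N(y(t))$ does not increase.

Delete the last label when its interval has been used up. At finitely many prescribed times $t\in[t_0,t_1]$, insert a constant entry equal to $z_n(t)$ immediately after the $n$'th entry. Neither operation increases $N$. For any given finite sample of $z[t_1]$, the times can be prescribed so that $y(t_1)$ has at least as many sign variations as the sample. Hence $N(z,t_1)\le N(z,t_0)$.

Now suppose that $N(z,t)=\infty$ for all $t\ge0$. For large $t$, \eqref{eq:D} holds on $[t-2r,t+r]$ for $n-m\le i\le n$, where $m=m(t)\to\infty$. There is $t^*\in[t-r,t]$ such that $z_n$ has infinitely many sign variations in every neighborhood of $t^*$. Then $z_i(t^*)=0$ for all $n-m\le i\le n$. Indeed, $z_n(t^*)=0$, and if $z_i(t^*)\ne0$ for some $i<n$, then freezing $z_i$ near $t^*$ gives a chain ending in $z_n$, contrary to Lemma~\ref{lem:chain}.

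Put $u_l(s):=\max_{n-l\le i\le n}|z_i(s)|$. Then $u_l(s)\le3L|\int_{t^*}^su_{l+1}|$ for $l\le m$ and $s\in[t-r,t]$. If $C$ bounds the coordinates of $z$, iteration yields
\[
\|z[t]\|_\infty\le C\,\frac{(3Lr)^{m-n}}{(m-n)!}\to0.\qedhere
\]
\end{proof}

\end{document}
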